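# Optimal Translation Synchronization at Fixed and Unknown Noise Levels

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how accurately camera locations can be recovered from noisy relative directions. A first-order analysis by He, Ruan and Huang predicts an optimal error in terms of a weighted connection Laplacian, but it assumes infinitesimal noise and known variances. We remove both assumptions on all well-conditioned networks in which no single measurement dominates, including geometric graphs of large diameter. With known variances, a polynomial-time algorithm attains the predicted error within a constant factor. With unknown variances and one measurement per edge, it loses a factor $O(\log^2 n)$, and this loss is necessary. If directions are measured in the plane instead of in space, the necessary loss is nearly $n$. The main tool is a system of estimating equations with random complex edge weights, which cancels the nonlinear bias to all orders.

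## 1. Introduction

Translation synchronization is the step of global structure from motion that computes $n$ camera locations from the directions between some pairs of cameras. These directions vary widely in quality, so the accuracy of the result depends on how they are weighted.

He, Ruan and Huang [1] studied this dependence for a spectral estimator under independent, circularly symmetric noise. To first order, the best weight for an edge of length $\ell_e$ and angular variance $\sigma_e^2$ is $w_e^\star=1/(\sigma_e^2\ell_e^2)$. The resulting squared error is proportional to $\operatorname{Tr}L(w^\star)^\dagger$, where $L$ is the connection Laplacian. We call this quantity the *oracle bound*.

Their analysis leaves two questions. First, does the oracle bound remain valid when the noise is not infinitesimal? They identify this as a limitation of their method, and we show that the spectral estimator is in fact inconsistent, even with the weights $w^\star$. Second, can the bound be reached when the $\sigma_e$ are unknown? Their algorithm estimates each variance from a single residual, and there are as many unknown variances as measurements.

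We answer both questions in the noise model of [1], for the class of networks defined in Section 3.

* **Known variances.** The oracle bound is attained within a constant factor at a fixed noise level, in polynomial time and without an initial guess. The guarantee holds for every linear functional of the locations, modulo scale.
* **Unknown variances.** The bound is attained within a factor $O(\log^2 n)$. No estimator improves this factor in general.
* **Planar measurements.** For directions in $\mathbb R^2$, every estimator can lose a factor $n/\operatorname{polylog} n$.
* **No scale drift.** On geometric networks that fill a square or a cube, the optimal squared error per camera is $\Theta(\sigma^2/\text{degree})$ in units of one baseline, however wide the network is.

## 2. Related Work

### 2.1. Translation synchronization

Spectral formulations go back to Brand, Antone and Teller [2]. ShapeFit [3], LUD [4] and Cycle-Sync [5] have exact recovery guarantees when the inliers are noiseless. TriDE [6] has an exact recovery result on random geometric graphs. Worst-case stability bounds, such as Theorem 3 of [1], do not show that the error vanishes as measurements accumulate. Hu et al. [7] obtain efficient estimation from bearings for one source and sensors at known positions. We know of no earlier estimator proved to attain the oracle bound at fixed noise on a growing network of unknown cameras.

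### 2.2. Estimation on graphs and unknown variances

Laplacian pseudo-inverses also govern linear relative measurements [8] and the Cramér–Rao bound for rotation synchronization [9]. Our adaptive result is closest to that of Compton and Valiant [10]. They estimate one common mean from Gaussian samples with unknown variances. In dimension two they reach the known-variance rate, omitting the best sample, up to polylogarithmic factors. In dimension one a polynomial loss is unavoidable [11]. The role of dimension two is therefore their discovery. Compton and Schramm [12] study linear regression with unknown variances. Our problem has $3n-4$ nonlinearly coupled unknowns and arbitrary symmetric noise, and we identify the exact power of the logarithm.

### 2.3. Techniques

Complex pseudo-noise is used for bias correction in measurement error models with known Gaussian noise [13]. Our complex weights need no knowledge of the noise law. We analyze them by Lindeberg's replacement method. Our window update is modeled on the Lewis weight iteration [14], and the trimming argument in the initialization resembles the analysis of hard thresholding [15]. The lower bounds use Assouad's method and a near-extremal function of the planar Hardy–Leray inequality.

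## 3. Problem Statement and Approach Overview

### 3.1. Problem Statement

Let $G=([n],E)$ be connected and let $X=\{x\in(\mathbb R^3)^n:\sum_i x_i=0\}$. For $e=(i,j)$ write $x_e=x_i-x_j$. The ground truth $t\in X$ is scaled so that the largest edge length $\ell_e=|t_e|$ is $1$. For a real vector $y\ne0$ put $P_y=I-yy^T/|y|^2$, and let $P_e=P_{t_e}$. Define
$$\|h\|_G^2=h^TL_Gh=\sum_e|h_e|^2,\qquad h^TL(w)h=\sum_e w_e|P_eh_e|^2 .$$
Fix a precision parameter $N\ge n^2$ and put $\Lambda=\log(1+N)$. The rates in the introduction take $N=n^{O(1)}$.

**Definition 1.** The network $(G,t)$ is *$\kappa$-regular* if:

* **(R1)** $\ell_e\ge\kappa$ for all $e$.
* **(R2)** $\sum_e|P_eh_e|^2\ge\kappa\min_\beta\|h-\beta t\|_G^2$ for all $h\in X$.
* **(R3)** The largest effective resistance of an edge, $r=\max_{e,h}|h_e|^2/\|h\|_G^2$, is at most $\Lambda^{-9}$.

Condition (R2) is a quantitative uniqueness condition. It requires neither expansion nor triangles.

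**Noise model.** We observe independent unit vectors $v_e$. The law of $v_e$ is invariant under rotations about $t_e$ and may differ from edge to edge. Let $\theta_e$ be the angle between $v_e$ and $t_e$, and let $\sigma_e^2=\mathbb E\sin^2\theta_e$. We assume
$$\sum_e\sigma_e^2|h_e|^2\le\sigma_0^2\|h\|_G^2\qquad\text{for all }h\in X,\tag{1}$$
where $\sigma_0$ is a constant. This holds if every $\sigma_e\le\sigma_0$. It allows uniformly random outliers at a small constant rate.

The error of an estimate and the benchmark for weights $w$ are
$$\operatorname{err}(x)=\min_\pm\Big\|\frac{x}{\|x\|}\pm\frac t{\|t\|}\Big\|^2,\qquad B(w)=\frac{\operatorname{Tr}L(w)^\dagger}{\|t\|^2}.$$
The optimal first-order error in [1] is $B(w^\star)/2$.

**Definition 2.** Weights $w$ are *admissible* if $0<w_e\le\min(N,w_e^\star)$ and
$$w_e|P_eh_e|^2\le\Lambda^{-8}\,h^TL(w)h\qquad\text{for all }e\in E,\ h\in X.$$

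Thus $w^\star$ is admissible when it is bounded by $N$ and no edge has leverage above $\Lambda^{-8}$. Otherwise we compare with capped weights. The entrywise maximum of two admissible vectors is admissible. On a regular network $w\equiv1$ is admissible for large $N$, because its leverages are at most $r/\kappa$.

### 3.2. Approach Overview

We first show why the spectral estimator fails (Section 4.1). We then remove bias with complex weights (Section 4.2) and design a loss whose average curvature reproduces the oracle weights (Section 4.3). These ingredients give an iterative algorithm (Section 4.4), for which we prove upper and lower bounds (Sections 4.5 and 4.6).

### 3.3. Notations

The complexification of $X$ is $X_{\mathbb C}$. The product $y\cdot y'$ on $\mathbb C^3$ is bilinear, while norms are Hermitian. We write $\langle h,u\rangle_G=\sum_eh_e\cdot u_e$. For real $u$, let $V(u)=\{h\in X_{\mathbb C}:\langle h,u\rangle_G=0\}$.

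Positive constants $c,C$ depend only on $\kappa$, and $N$ is large in terms of $\kappa$. The symbol $o(1)$ refers to $N\to\infty$. *With high probability* means with probability at least $1-N^{-20}$. Running times count real arithmetic, elementary functions and eigenvalue computations.

## 4. Approach

### 4.1. Bias of Spectral Synchronization

The estimator of [1] is the fourth eigenvector of the quadratic form $\sum_ew_e|P_{v_e}x_e|^2$. Since
$$\mathbb EP_{v_e}=(1-\tfrac32\sigma_e^2)P_e+\sigma_e^2I,\tag{2}$$
noise adds an ordinary graph Laplacian to this form. More data does not remove that term.

**Proposition 1.** *There are $\kappa$-regular networks with $\kappa$ fixed and $n\to\infty$ on which the following holds. For every fixed $\sigma\in(0,1)$, if all $\sigma_e=\sigma$, then $B(w^\star)=O(\sigma^2/n)$. However, the spectral estimator with weights $w^\star$ has $\operatorname{err}\ge c\sigma^4$ with probability tending to one.*

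Proof: See Section D.1. □

### 4.2. Complex Edge Weights

Let $c_e=4e^{\mathrm i\varphi_e}$, where the $\varphi_e\in[0,2\pi]$ are independent with density $(2+\cos\varphi)/4\pi$. Then $\mathbb Ec_e=1$ and $\mathbb Ec_e^j=0$ for $j\ge2$. Hence every function $f$ holomorphic on $|\zeta|<5$ satisfies
$$\mathbb Ef(c_e)=f(0)+f'(0).\tag{3}$$
Given an edge set $F$ and vector fields $\psi_e$ built from $v_e$, we seek $x\in X_{\mathbb C}$ with
$$\sum_{e\in F}c_e\,h_e\cdot\psi_e(x_e)=0\qquad\text{for all }h\in X_{\mathbb C},\tag{4}$$
and we keep $\operatorname{Re}x$. By (3), the mean of the solution responds linearly to each single measurement. Circular symmetry then makes the effect of its noise vanish.

### 4.3. Choice of the Loss

Put $z_e(y)=1-(v_e\cdot y)^2/(y\cdot y)$. For real $y$, this is the squared sine of the residual angle. Given a *window* $s_e\in[N^{-1/2},1]$, we use three fields:
$$\psi_e(y)=P_{v_e}y-z_e(y)\,y,\tag{5a}$$
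$$\psi_e(y)=\Big(\Lambda+\int_0^1\frac{d\lambda}{s_e^2+\lambda z_e(y)}\Big)\nabla z_e(y),\tag{5b}$$
$$\psi_e(y)=\Big(1+\frac1{s_e^2+z_e(y)}\Big)\nabla z_e(y).\tag{5c}$$
Each field is homogeneous and satisfies $y\cdot\psi_e(y)=0$.

Field (5a) is used for initialization. Field (5c) is an angular variant of the reweighting rule in [1], and we use it when the variances are known. Field (5b) comes from a loss that grows like $\log^2(\theta/s_e)$. In two dimensions this function has Laplacian $2/\theta^2$. So every edge acquires an inverse-variance weight on average, whatever its noise level.

### 4.4. Iterative Synchronization

Let $T=\lceil\Lambda\rceil+1$. Assign each edge independently to one of the batches $F_0,\dots,F_T$, with probabilities $p_T=1/2$ and $p_k=1/(2T)$ for $k<T$. Stage $k$ reads only the measurements in $F_k$. It solves (4) approximately on $F_k$, as described in Section A. Its output $u^k$ is the real part of the result, scaled so that the longest edge has length $1$.

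**Initialization phase.** Run stage $0$ with field (5a), and set every $s_e=1$.

**Location update.** For $k=1,\dots,T$, run stage $k$ with field (5b), starting from $u^{k-1}$.

**Window update.** Define local norms by
$$|h|_{e,y}^2=\frac{|P_yh|^2}{s_e^2+z_e(y)}+|h|^2 .$$
After stage $k\ge1$, with $u=u^k$, compute for all $e\in E$
$$\widehat R_e^k=\max_{h\in X}\frac{|P_{u_e}h_e|^2}{\sum_{f\in F_k}|h_f|^2_{f,u_f}},$$
and then set
$$s_e^2\leftarrow\min\{s_e^2,\ \max(N^{-1},\Lambda^6\widehat R_e^k)\}.\tag{6}$$
Each window thus follows the current error bar of its own edge. The output is $u^T$.

**Known weights.** If admissible weights $w$ are supplied, replace them by $\max(w,1)$. Run the last stage with field (5c) and $s_e^2=1/w_e$.

### 4.5. Accuracy Guarantee

**Theorem 1.** *For every $\kappa\in(0,1)$ there are $\sigma_0>0$, $C$ and $N_0$ with the following property. Let $N\ge\max(n^2,N_0)$, let $(G,t)$ be $\kappa$-regular, and let the noise satisfy (1). Given only $G$, the $v_e$, $\kappa$ and $N$, the algorithm runs in polynomial time. Let $\hat x$ be its output, scaled so that $\|\hat x\|=\|t\|$. For every admissible $w$ and every $a\in X$ orthogonal to $t$,*
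$$\mathbb E(a^T\hat x)^2\le C\Lambda^2\,a^TL(w)^\dagger a .$$
*In particular, $\mathbb E\operatorname{err}(\hat x)\le C\Lambda^2B(w)$. If $w$ is supplied, both bounds hold without the factor $\Lambda^2$.*

Proof: See Section B. □

### 4.6. Lower Bounds

The lower bounds hold near every regular network that satisfies a mild trace condition.

**Theorem 2.** *Fix $\sigma_0\in(0,1)$, and let constants depend also on $\sigma_0$. Let $(G,t^\circ)$ be $\kappa$-regular with $\operatorname{Tr}L_G^\dagger\le\|t^\circ\|^2$, and put $K=1/(r\Lambda^8)$. For every estimator, each statement below holds for some $t$ with $\max_e|t_e-t_e^\circ|\le1/\Lambda$. Every such $t$ is $\kappa/8$-regular after rescaling.*

*(a) Let $N^{-1/2}\le\sigma\le\sigma_0$. For a noise law with all $\sigma_e\le\sigma$, which the estimator may know, $\mathbb E\operatorname{err}\ge c\sigma^2B(\mathbf 1)$.*

*(b) For some noise laws with all $\sigma_e\le\sigma_0$ and $w^\star$ admissible, $\mathbb E\operatorname{err}\ge c(\log K)^2B(w^\star)$.*

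*(c) If locations and directions lie in $\mathbb R^2$ and the angular errors are symmetric, then (b) holds with $K$ in place of $(\log K)^2$.*

Proof: See Section C. □

Section 5 gives networks with $N=n^2$ and $K\asymp n/\log^8n$. On these networks the price of unknown variances is $\Theta(\log^2n)$ in space and at least $cn/\log^8n$ in the plane.

## 5. Results on Geometric and Random Graphs

Let $d\in\{2,3\}$, and let $b$ be a positive multiple of $1/2$. Divide $\Omega=[0,b]^d\subset\mathbb R^3$ into cells of side $\delta_0$, a small absolute constant. Place between $\nu$ and $2\nu$ cameras arbitrarily in each cell. Join each pair at distance in $[\delta_0,1]$ independently with probability $p$.

Large $b$ gives a geometric graph. The case $b=1/2$ gives an Erdős–Rényi graph with its very short edges removed.

**Proposition 2.** *If $p\nu\ge\Lambda^{10}$, then with high probability the centered and rescaled network is $\kappa$-regular for an absolute constant $\kappa$. Moreover, $r\asymp1/(p\nu)$ and $\operatorname{Tr}L_G^\dagger\asymp n/(p\nu)$. For $d=2$ the same holds in $\mathbb R^2$.*

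Proof: See Section D.2. □

Here $\|t\|^2\ge cn$, so Theorem 2 applies. Combining part (a) with Theorem 1 for $w\equiv\sigma^{-2}$ gives the following.

**Corollary 1.** *On these networks, let all $\sigma_e\le\sigma$ for a known $\sigma\in[N^{-1/2},\sigma_0]$. The local minimax mean squared error per camera is $\Theta(\sigma^2/(p\nu))$, with constants independent of $b$.*

Every edge has length at most $1$, while $b$ may be as large as $n^{1/d}/\operatorname{polylog}n$. Errors therefore do not accumulate across the network. Theorem 1 covers coplanar cameras as long as their directions are measured in space. The component of a residual normal to the plane helps to reveal the quality of its edge.

## 6. Conclusions and Limitations

The first-order oracle bound is attainable at fixed noise. Not knowing the variances costs a factor $\Theta(\log^2n)$ in the worst case.

The results are asymptotic. We have not optimized the powers of $\Lambda$ in the hypotheses or tested the algorithm numerically. The constant $\sigma_0$ is small, and adversarial outliers are not covered. The constants deteriorate for nearly collinear cameras and very unequal baselines. For networks of polylogarithmic degree, the price of unknown variances is not determined, because Theorem 2(b) is then weaker than Theorem 1. Networks of bounded degree remain open.

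## References

[1] Z. He, H. Ruan, Q. Huang. A robust translation synchronization algorithm. 3DV, 2025.

[2] M. Brand, M. Antone, S. Teller. Spectral solution of large-scale extrinsic camera calibration as a graph embedding problem. ECCV, 2004.

[3] P. Hand, C. Lee, V. Voroninski. ShapeFit: exact location recovery from corrupted pairwise directions. Comm. Pure Appl. Math., 2018.

[4] G. Lerman, Y. Shi, T. Zhang. Exact camera location recovery by least unsquared deviations. arXiv:1709.09683.

[5] S. Li, Y. Shi, G. Lerman. Cycle-Sync: robust global camera pose estimation through enhanced cycle-consistent synchronization. arXiv:2511.02329.

[6] F. Chen, Y. Wang, Y. Shi. TriDE: triangle-consistent translation directions for global camera pose estimation. arXiv:2605.06889.

[7] S. Hu, G. Zeng, W. Xue, H. Fang, B. Mu. Theoretical guarantees for AOA-based localization: consistency and asymptotic efficiency. arXiv:2507.07647.

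[8] P. Barooah, J. Hespanha. Error scaling laws for linear optimal estimation from relative measurements. arXiv:0904.2863.

[9] N. Boumal, A. Singer, P.-A. Absil, V. Blondel. Cramér–Rao bounds for synchronization of rotations. arXiv:1211.1621.

[10] S. Compton, G. Valiant. Near-optimal mean estimation with unknown, heteroskedastic variances. arXiv:2312.02417.

[11] F. Chierichetti, A. Dasgupta, R. Kumar, S. Lattanzi. Learning entangled single-sample Gaussians. SODA, 2014.

[12] S. Compton, T. Schramm. Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.

[13] S. Novick, L. Stefanski. Corrected score estimation via complex variable simulation extrapolation. J. Amer. Statist. Assoc., 2002.

[14] M. Cohen, R. Peng. $\ell_p$ row sampling by Lewis weights. STOC, 2015.

[15] K. Bhatia, P. Jain, P. Kar. Robust regression via hard thresholding. NIPS, 2015.

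[16] J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.

[17] F. Boyer, P. Fabrie. *Mathematical Tools for the Study of the Incompressible Navier–Stokes Equations and Related Models*, Chapter IV. Springer, 2013.

# Supplementary Material

We use two inequalities from [16] for independent $D\times D$ matrices with $\|Y_e\|\le\gamma$.

* **Matrix Chernoff.** Let $Y_e\succeq0$. If $\sum\mathbb EY_e\succeq\mu I$, then $\sum Y_e\succeq\mu I/2$ except with probability $De^{-\mu/8\gamma}$. If $\sum\mathbb EY_e\preceq\mu I$, then $\sum Y_e\preceq2\mu I$ except with probability $De^{-\mu/3\gamma}$.
* **Matrix Bernstein.** Let $\mathbb EY_e=0$, and let $\sum\mathbb EY_eY_e^*$ and $\sum\mathbb EY_e^*Y_e$ have norm at most $v$. Then $\Pr(\|\sum Y_e\|\ge x)\le2D\exp(-x^2/(2v+2\gamma x/3))$.

## A. Details of the Solvers

Each iteration below is repeated $\lceil C\Lambda\rceil$ times. If a step is undefined, the algorithm stops and returns any nonzero vector of $X$.

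**Stage 0.** Let $u\in X$ minimize $\sum_{F_0}|P_{v_e}u_e|^2$ subject to $\|u\|_G^2=|E|$. This is a generalized eigenvalue problem. Define $q_e(y)=z_e(y)y$ on
$$\mathcal D=\{y\in\mathbb C^3:|y|\le2/\kappa,\ |y\cdot y|\ge\kappa^2/2\},$$
and $q_e=0$ elsewhere. Fix a small constant $\delta=\delta(\kappa)$. Starting from $x=u$, repeat two steps.

1. Let $S=\{e\in F_0:|P_{v_e}x_e|>\delta\}$, and put $\beta_e=1$ outside $S$. Choose $\beta\in[0,1]^S$ to maximize $\sum_S\beta_e$, within additive error $1$, subject to the semidefinite constraint
$$\sum_S\beta_e|h_e|^2\le\delta^4\sum_{F_0}|h_e|^2\qquad\text{for all }h.\tag{7}$$
2. Replace $x$ by the vector $x^+\in u+V(u)$ that satisfies
$$\sum_{F_0}c_eh_e\cdot\big(P_{v_e}x_e^+-\beta_eq_e(x_e)\big)=0\qquad\text{for all }h\in V(u).$$

**Stage $k\ge1$.** Let $u=u^{k-1}$ and $\varepsilon=\Lambda^{-5/4}$. Let $\pi_e$ be the nearest-point projection onto the ball of radius $\varepsilon$ about $u_e$, in the norm $|\cdot|_{e,u_e}$. The field *clipped at $u$* is
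$$\tilde\psi_e(y)=\psi_e(\pi_ey)+D\psi_e(u_e)(y-\pi_ey).\tag{8}$$
Starting from $x=u$, repeatedly replace $x$ by $x-g$, where $g\in V(u)$ solves
$$\sum_{F_k}c_eh_e\cdot D\psi_e(u_e)g_e=\sum_{F_k}c_eh_e\cdot\tilde\psi_e(x_e)\qquad\text{for all }h\in V(u).$$

There are $O(\Lambda^2)$ iterations in total. By (R3), $\Lambda^9\le1/r\le n$, so the running time is polynomial.

## B. Proof of Theorem 1

Section B.1 states five lemmas, Section B.2 derives the theorem, and Section B.3 proves the lemmas.

### B.1. Key Lemmas

Write $z_e=\sin^2\theta_e$ and $\omega_e=1/(s_e^2+z_e)$, so that $\omega_e\ge1/2$. In stage $k\ge1$ let $|\cdot|_e=|\cdot|_{e,t_e}$, with the windows of that stage. In stage $0$ let $|\cdot|_e=|\cdot|$. Put
$$\|h\|_k^2=\sum_{F_k}|h_e|_e^2,\qquad R_e^k=\max_h\frac{|P_eh_e|^2}{\|h\|_k^2}.$$
A star on a norm denotes its dual. Given $\theta_e$, the azimuth $\alpha_e$ of $v_e$ about $t_e$ is uniform. The algorithm commutes with a change of sign, so we choose the sign of the initial eigenvector to make $\langle u,t\rangle_G\ge0$.

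**Lemma 1.** *(a) If $u\in X$ makes an angle at most $\pi/4$ with $t$ in $\langle\cdot,\cdot\rangle_G$, then $\sum_e|P_eh_e|^2\ge\frac\kappa2\|h\|_G^2$ on $V(u)$.*

*(b) If $|t'_e-t_e|\le\sqrt\kappa\,\ell_e/4$ for all $e$, then $t'$ satisfies (R2) with constant $\kappa/8$.*

*(c) $\|h\|^2\le Cr\|t\|^2\|h\|_G^2$ on $X$.*

Parts (a) and (b) use only (R2).

**Lemma 2.** *Fix an admissible $w$. With high probability, for all $k$ and $h$,*
$$\tfrac{p_k}2\|h\|_G^2\le\sum_{F_k}|h_e|^2\le2p_k\|h\|_G^2,\qquad\sum_{F_k}|P_eh_e|^2\ge\tfrac{p_k}2\sum_E|P_eh_e|^2,\tag{9}$$
$$\sum_{F_k}z_e|h_e|^2\le2p_k\sigma_0^2\|h\|_G^2,\tag{10}$$
$$\sum_{e\in F_k,\ z_e\le2\sigma_e^2}w_e|P_eh_e|^2\ge\tfrac{p_k}4\,h^*L(w)h.\tag{11}$$

In particular, (9) and (R3) give
$$|h_e|\le C\Lambda^{-4}\|h\|_k\qquad\text{for all }e\in E.\tag{12}$$

**Lemma 3.** *There is a constant $\varrho>0$ such that each field in (5) is holomorphic on $|y-t_e|_e<\varrho$ and satisfies $|\psi_e(y)|_e^*\le M$ there. Averaging over the azimuth gives $\mathbb E\psi_e(t_e)=0$ and $\mathbb ED\psi_e(t_e)=m_eP_e$, where:*

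| Field | $M$ | Mean curvature |
|---|---|---|
| (5a) | $C$ | $m_e=1-\frac32z_e$ |
| (5b) | $C\Lambda$ | $2\ell_e^2m_e\ge4\omega_e+\Lambda(1-6z_e)$ |
| (5c) | $C$ | $2\ell_e^2m_e\ge4s_e^2\omega_e^2+1-6z_e$ |

Call stage $k$ *ready* if (9) and (10) hold, if
$$\sum_{F_k}m_e|P_eh_e|^2\ge c\|h\|_k^2\quad\text{on }V(u),\text{ for every }u\text{ as in Lemma 1(a)},\tag{13}$$
and if, in the case $k\ge1$,
$$R_e^k\le8\Lambda^{-6}s_e^2,\qquad|u_e^{k-1}-t_e|_e\le\Lambda^{-7/5}\qquad\text{for all }e\in E.\tag{14}$$
By (12), readiness implies $|h_e|_e\le3\Lambda^{-3}\|h\|_k$ for all $e\in E$.

In the next two lemmas we condition on the batches, on all $\theta_e$, and on the phases and azimuths of earlier batches. These determine whether stage $k$ is ready. The phases and azimuths in $F_k$ remain independent.

**Lemma 4.** *If stage $k$ is ready, there is a random $H\in V(t)$ such that, for every linear functional $a$ and every $x\ge1$,*
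$$\Pr\big(|a(H)|>CMx\|a\|_k^*\big)\le4e^{-x^2}.\tag{15}$$
*With high probability, $t+H$ solves (4) on $F_k$, and the form*
$$J(h',h)=\sum_{F_k}c_eh'_e\cdot D\psi_e(t_e)h_e$$
*is within $1/\Lambda$ of its mean $\bar J$ in the operator norm induced by $\|\cdot\|_k$.*

**Lemma 5.** *If stage $k$ is ready, then with high probability its solver returns $x$ with $\|x-\lambda(t+H)\|_k\le C$, for some $\lambda\in\mathbb C$ with $\frac12\le\operatorname{Re}\lambda\le|\lambda|\le C$.*

### B.2. Completing the Proof

Fix an admissible $w$ and work on the event of Lemma 2. We use $O(T^2)$ events of high probability, so the total failure probability is at most $N^{-10}$. We first treat unknown weights.

**Coercivity.** Let $h\in V(u)$, with $u$ as in Lemma 1(a). That lemma, (9) and (10) give
$$\sum_{F_k}|h_e|^2\le C\sum_{F_k}|P_eh_e|^2,\qquad\sum_{F_k}z_e|h_e|^2\le C\sigma_0^2\sum_{F_k}|P_eh_e|^2.\tag{16}$$
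For small $\sigma_0$ it follows that $\sum_{F_k}\ell_e^{-2}(1-6z_e)|P_eh_e|^2\ge0$. Lemma 3 and (16) now give (13) for fields (5a) and (5b). In particular, stage $0$ is ready.

**Output of a ready stage.** By Lemma 5, $u^k$ is a positive multiple of $t+g$, where $g=\operatorname{Re}(x-\lambda t)/\operatorname{Re}\lambda$. Every real functional $a$ satisfies
$$|a(g)|\le C\big(|a(H)|+\|a\|_k^*\big).\tag{17}$$
Apply (15), with $x=C\sqrt\Lambda$, to the coordinates of $h\mapsto h_e$ and $h\mapsto P_eh_e$. Using (12) and the normalization of the longest edge, we obtain with high probability
$$|u_e^k-t_e|\le C\Lambda^{-5/2},\qquad|P_eu_e^k|\le C\Lambda^{3/2}(R_e^k)^{1/2}\qquad(e\in E).\tag{18}$$

Let $k\ge1$. By (14) and (18), the angle between $u_e^k$ and $t_e$ is $o(s_e)$. Hence $|\cdot|_{e,u_e^k}=(1+o(1))|\cdot|_e$. Also, (12) and (18) give
$$|(P_{u_e^k}-P_e)h_e|\le C\Lambda^{-5/2}(R_e^k)^{1/2}\|h\|_k.$$
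Therefore
$$\tfrac12R_e^k\le\widehat R_e^k\le2R_e^k.\tag{19}$$

**Every stage is ready.** Fix $1\le j<k$. Condition on everything except how $U=F_j\cup F_k$ is split between these two batches. This fixes the windows of stage $j$. Each edge of $U$ lies in $F_k$ independently, with probability at least $1/2$.

Use the local norms of stage $j$, and consider the event that $|h_e|_e^2\le9\Lambda^{-6}\sum_{f\in U}|h_f|_f^2$ for all $e\in U$ and all $h$. This event is determined by the conditioning, and it holds whenever stage $j$ is ready. On it, matrix Chernoff gives $\sum_{F_k}|h_e|_e^2\ge\frac14\sum_U|h_e|_e^2$ with high probability. Windows only shrink, so $\|h\|_k^2\ge\frac14\|h\|_j^2$. Thus $R_e^k\le4R_e^j$ if stage $j$ is ready.

Now suppose all stages before $k$ are ready, and let $s_e$ be the windows of stage $k$. If $s_e=1$, the first inequality in (14) follows from (12). Otherwise, (6) and (19) give
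$$s_e^2\ge\Lambda^6R_e^j/2\ge\Lambda^6R_e^k/8$$
for some $1\le j<k$, and that inequality follows again.

We also have $R_e^{k-1}\le8\Lambda^{-6}s_e^2$. For $k=1$ this follows from (12). For $k>1$ it follows from (19) if the window has just changed, and from readiness of stage $k-1$ otherwise. Then (18) gives $|u_e^{k-1}-t_e|_e\le C\Lambda^{-3/2}\le\Lambda^{-7/5}$. So stage $k$ is ready.

**The windows reach the oracle scale.** We claim that the windows of stage $k$ satisfy $s_e^2\le D_k/w_e$, where $D_k=\max(1,3^{1-k}N)$. This holds for $k=1$ because $w_e\le N$.

Assume it for $k$. If $z_e\le2\sigma_e^2$, then $z_e\le2/(\kappa^2w_e)$, and so $\omega_e\ge cw_e/D_k$. By (11),
$$\|h\|_k^2\ge c\,p_kD_k^{-1}\,h^*L(w)h.\tag{20}$$
Admissibility gives $R_e^k\le C\Lambda^{-7}D_k/w_e$. By (6) and (19), the next squared window is at most $\max(1,CD_k/\Lambda)/w_e\le D_{k+1}/w_e$. This proves the claim.

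**Conclusion.** We have $D_T=1$ and $p_T=1/2$. For $a\in X$ orthogonal to $t$, (20) therefore gives
$$(\|a\|_T^*)^2\le Ca^TL(w)^\dagger a.$$
By Lemma 1(c) and (9), the functional $h\mapsto t^Th/\|t\|^2$ has dual norm at most $C\sqrt r$. Hence (15) and (17) give $\|t+g\|\ge\|t\|/2$ with high probability. In that case $|a^T\hat x|\le2|a^Tg|$.

By (15) and (17), the successful event contributes at most $CM^2a^TL(w)^\dagger a$ to $\mathbb E(a^T\hat x)^2$. The failure event is negligible, because $\|t\|^2\le n^3$ and $a^TL(w)^\dagger a\ge\|a\|^2/(nN)$. Since $M=C\Lambda$, the first bound follows.

To obtain the second bound, sum over an orthonormal basis of $X\cap t^\perp$ and use $\operatorname{err}(\hat x)\le2\sin^2\angle(\hat x,t)$.

**Known weights.** Only the last stage changes, and now $w\ge1$ and $s_e^2=1/w_e$. These windows are at least as large as the adaptive ones, so the second part of (14) still holds. Inequality (20) holds with $D_T=1$, and it gives the first part. By (11) and $\omega_e\le w_e$,
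$$\sum_{F_T}s_e^2\omega_e^2|P_eh_e|^2\ge c\,h^*L(w)h\ge c\sum_{F_T}\omega_e|P_eh_e|^2.$$
Together with (16), this proves (13) for field (5c). The conclusion above now applies with $M=C$. □

### B.3. Proofs of the Lemmas

#### B.3.1. Proof of Lemma 1

For $h\in V(u)$ we have $\min_\beta\|h-\beta t\|_G^2\ge\|h\|_G^2/2$. This proves (a). For (b), apply (a) with $u=t'$ and use $\|P_{t'_e}-P_e\|\le\sqrt\kappa/4$.

For (c), let $f\in\mathbb R^n$ have sum zero, and put $h_i=f_it_i$. For $e=(i,j)$,
$$h_e=f_it_e+f_et_j=f_jt_e+f_et_i.$$
Thus $|P_eh_e|\le|f_e|\,\|t\|$. Condition (R2) is invariant under translations, so it gives a $\beta$ with $\|h-\beta t\|_G^2\le C\|t\|^2\sum_ef_e^2$. The displayed identities and (R1) then yield
$$\sum_i\deg(i)(f_i-\beta)^2\le C\|t\|^2\sum_ef_e^2.$$
Every degree is at least $1/r$, and $\sum_if_i^2\le\sum_i(f_i-\beta)^2$. Apply this to each coordinate. □

#### B.3.2. Proof of Lemma 2

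Apply matrix Chernoff after normalizing by $L_G$, $L(\mathbf 1)$ or $L(w)$ on its range. The normalized summands have norm at most $\Lambda^{-8}$, while $p_k\ge c/\Lambda$. For (10), the mean is bounded by (1). For (11), Markov's inequality gives $\Pr(z_e\le2\sigma_e^2)\ge1/2$. □

#### B.3.3. Proof of Lemma 3

We have $z_e(y)=(v_e\times y)\cdot(v_e\times y)/(y\cdot y)$. Let $y=t_e+h$ with $|h|_e<2\varrho$. In stages $k\ge1$,
$$|v_e\times t_e|\le\omega_e^{-1/2},\qquad|v_e\times h|\le|P_eh|+\sqrt{z_e}\,|h|\le4\varrho\,\omega_e^{-1/2},$$
and $y\cdot y=\ell_e^2+O(\varrho)$. For small $\varrho$ this gives $|z_e(y)-z_e|\le1/(2\omega_e)$. By Cauchy's estimate, $|\nabla z_e|_e^*\le C/\omega_e$ on the ball of radius $\varrho$.

Also, $\operatorname{Re}(s_e^2+\lambda z_e(y))\ge(s_e^2+\lambda z_e)/2$ for $\lambda\in[0,1]$. So the integral in (5b) is holomorphic, with modulus at most
$$2z_e^{-1}\log(1+z_e/s_e^2)\le2(1+\Lambda)\omega_e.$$
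The prefactor in (5c) has modulus at most $4\omega_e$. This proves the bounds for (5b) and (5c). The bound for (5a) is immediate.

Fields (5b) and (5c) are gradients of losses $\rho(z_e(y))$. The azimuthal average of such a loss is invariant under dilations and under rotations about $t_e$. Its gradient at $t_e$ therefore vanishes. Its Hessian there is $(\Delta\rho/2\ell_e^2)P_e$, where $\Delta\rho$ is the Laplacian of the loss on the unit sphere, evaluated at $t_e/\ell_e$.

On the sphere, $z=\sin^2\theta$ satisfies $|\nabla z|^2=4z(1-z)$ and $\Delta z=4-6z$. With $A(z)=z\rho'(z)$, we obtain
$$\Delta\rho=4(1-z)A'(z)-2A(z).$$

For (5b), $A=\Lambda z+\log(1+z/s^2)$, and the logarithm is at most $\Lambda$. Hence
$$\Delta\rho\ge4\omega-4+\Lambda(2-6z)\ge4\omega+\Lambda(1-6z).$$
For (5c), $A=z+z/(s^2+z)$. Using $4zs^2\omega^2\le1$, we get
$$\Delta\rho\ge4s^2\omega^2-3+(4-6z).$$
Finally, (5a) equals $\frac12(y\cdot y)\nabla z_e$, which gives $m_e=(4-6z_e)/4$. □

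#### B.3.4. Proof of Lemma 4

Write $\|\cdot\|$ for $\|\cdot\|_k$. Let $\xi=(\varphi_e,\alpha_e)_{e\in F_k}$ collect the remaining randomness. Order the edges of $F_k$, and note that $|F_k|\le N/2$. *System $j$* uses the true field on the first $j$ edges and its azimuthal average $\bar\psi_e$ on the others. Every system uses the weights $c_e$.

**Step 1: Jacobians.** The Jacobian form $J^j$ of system $j$ at $t$ has mean $\bar J$ for every $j$. In orthonormal coordinates, the summands of $J^j-\bar J$ have the form $B_e^TY_eB_e$, where
$$\|Y_e\|\le CM,\qquad\|B_e\|\le3\Lambda^{-3},\qquad\sum_eB_e^TB_e=I.$$
Matrix Bernstein gives $\|J^j-\bar J\|\le CM\Lambda^{-5/2}\le1/\Lambda$, except with probability $N^{-30}/2$.

**Step 2: Clipped solutions.** Clip every field at $t$, as in (8), using the norms $|\cdot|_e$. By Cauchy's estimates, the nonlinear part of a clipped field has Lipschitz constant $CM\varepsilon=o(1)$. For $h\in V(t)$, let $\Psi(h)$ be the functional $h'\mapsto\sum c_eh'_e\cdot\tilde\psi_e(t_e+h_e)$ on $V(t)$.

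Suppose the coefficients have modulus at most $5$ and the Jacobian form is within $2/\Lambda$ of $\bar J$. Then (13) gives
$$\operatorname{Re}\,\big(\Psi(h+g)-\Psi(h)\big)(\bar g)\ge c\|g\|^2.$$
A Lipschitz, strongly monotone map has a unique zero. Denoting it by $h^\circ$, we have
$$\|h-h^\circ\|\le C\|\Psi(h)\|^*\qquad\text{for all }h\in V(t).\tag{21}$$

Let $h^j(\xi)$ be this zero for system $j$. Define
$$\mathcal S_j=\{\|J^j-\bar J\|\le2/\Lambda,\ \max_{F_k}|h^j_e|_e\le\varepsilon\}.$$
Define $\mathcal A_j\subset\mathcal S_j$ in the same way, with thresholds $1/\Lambda$ and $\varepsilon/2$.

**Step 3: Concentration.** Changing $\alpha_e$ conjugates $\psi_e$ by a rotation about $t_e$, which is an isometry of $|\cdot|_e$. Thus, for $|y-t_e|_e\le\varepsilon$, the vector $c_e\psi_e(y)$ is $CM$-Lipschitz in $(\varphi_e,\alpha_e)$ in the dual norm. The same holds for $c_e\bar\psi_e(y)$. By (21) and Cauchy–Schwarz, $h^j$ is $CM$-Lipschitz on $\mathcal S_j$.

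By Kirszbraun's theorem, followed by projection onto a ball, $h^j$ extends to a $CM$-Lipschitz function $H^j$ of all $\xi$, with $\|H^j\|\le\sqrt N$. Each coordinate of $\xi$ has density bounded below on an interval, so it is a $C$-Lipschitz image of a standard Gaussian. Gaussian concentration for Lipschitz functions therefore gives (15) for $H^j-\mathbb EH^j$.

**Step 4: Replacing one edge preserves the mean.** Let $e$ be edge $j+1$. Let $\mathcal Z\supset\mathcal A_j$ consist of all $\xi$ that agree outside $e$ with some point of $\mathcal A_j$. This event does not depend on $(\varphi_e,\alpha_e)$.

Fix the other coordinates of a point of $\mathcal Z$. Give $e$ any coefficient $\zeta$ with $|\zeta|<5$, and either the averaged field or the true field at any azimuth. Compare with the corresponding point of $\mathcal A_j$. The Jacobian form changes by at most $CM\Lambda^{-6}$. By (21), the zero moves by at most $CM\Lambda^{-3}=o(\varepsilon)$.

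Hence $\mathcal Z\subset\mathcal S_j\cap\mathcal S_{j+1}$, and the zero $h(\zeta)$ lies strictly inside all the clipping balls. By the holomorphic implicit function theorem and uniqueness, $h(\zeta)$ is holomorphic on $|\zeta|<5$. Equation (3) gives
$$\mathbb E_{\varphi_e}h(c_e)=h(0)+h'(0).$$

The vector $h(0)$ does not depend on the field at $e$. Differentiating the equations at $\zeta=0$ shows that $h'(0)$ is a fixed linear function of the value of that field at $t_e+h(0)_e$. So averaging over $\alpha_e$ has exactly the effect of replacing $\psi_e$ by $\bar\psi_e$. Therefore
$$\mathbb E\big[(H^{j+1}-H^j)\mathbf 1_{\mathcal Z}\big]=0.\tag{22}$$

**Step 5: Induction.** We show that
$$\Pr(\mathcal A_j^c)\le(j+1)N^{-30},\qquad\|\mathbb EH^j\|\le jN^{-25}.$$
All averaged fields vanish at $t$. So $h^0=0$, we take $H^0=0$, and Step 1 settles the case $j=0$.

Assume both bounds for $j$. By (22),
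$$\|\mathbb EH^{j+1}-\mathbb EH^j\|\le2\sqrt N\Pr(\mathcal A_j^c)\le N^{-25}.$$
Step 3 now gives $\max_{F_k}|H_e^{j+1}|_e\le CM\Lambda^{-5/2}\le\varepsilon/2$, except with probability $N^{-30}/2$. On $\mathcal Z$ we have $H^{j+1}=h^{j+1}$. Combining this with Step 1 proves the bound on $\Pr(\mathcal A_{j+1}^c)$.

Take $H=H^{|F_k|}$. Its mean has norm at most $1$, so (15) holds. On $\mathcal A_{|F_k|}$, the vector $x=t+H$ satisfies (4) for test vectors in $V(t)$. It also satisfies (4) for the test vector $x$, because $y\cdot\psi_e(y)=0$. These test vectors span $X_{\mathbb C}$. □

#### B.3.5. Proof of Lemma 5

By (15), with high probability $|H_e|_e\le C\Lambda^{-3/2}$ for all $e\in E$. Let $u$ be the starting point of the solver, and put
$$\lambda=\frac{\|u\|_G^2}{\langle t+H,u\rangle_G},\qquad x^\star=\lambda(t+H)\in u+V(u).$$
By homogeneity, $x^\star$ solves (4).

**Stages $k\ge1$.** By (14), $\lambda=1+O(\Lambda^{-7/5})$ and $|x_e^\star-u_e|_e=o(\varepsilon)$. The local norms at $u_e$ and $t_e$ agree within a factor $1+o(1)$. So clipping is inactive at $x^\star$, and $x^\star$ is a fixed point of the iteration.

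The Jacobian form at $u$ differs from $J$ by at most $CM\Lambda^{-7/5}=o(1)$. By Lemma 4 and (13), its inverse on $V(u)$ has norm at most $C$. The maps $y\mapsto\tilde\psi_e(y)-D\psi_e(u_e)y$ have Lipschitz constant $CM\varepsilon=o(1)$. Hence the iteration contracts by a factor $o(1)$. Its initial error is at most $\sqrt N$, so $C\Lambda$ steps suffice.

**Stage 0.** We first locate the eigenvector $u$. Let $\lambda_1=\sqrt{|E|}/\|t\|_G\in[1,1/\kappa]$. Comparing $u$ with $\lambda_1t$ and using (10), we get
$$\sum_{F_0}|P_{v_e}u_e|^2\le2p_0\sigma_0^2|E|.$$
Since $\|P_{v_e}-P_e\|=\sqrt{z_e}$, a second use of (10) gives $\sum_{F_0}|P_eu_e|^2\le8p_0\sigma_0^2|E|$. By (9) and (R2), $\|u-\lambda_1t\|_G\le C\sigma_0\sqrt{|E|}$.

Thus $\lambda=\lambda_1(1+O(\sigma_0)+o(1))$, and Lemma 1(a) applies to $u$. For small $\delta$ and $\sigma_0$, the ball of radius $\delta$ about each $x_e^\star$ lies in $\mathcal D$.

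By matrix Bernstein, with high probability the form $\sum_{F_0}c_eh'_e\cdot P_{v_e}h_e$ is within $o(1)$ of the same form with all $c_e=1$. The latter is coercive on $V(u)$ by (16). Put
$$h=x-x^\star,\qquad\Gamma_e=\beta_eq_e(x_e)-q_e(x_e^\star).$$
Subtracting the equation for $x^\star$ from the update gives
$$\|x^+-x^\star\|_0^2\le C\sum_{F_0}|\Gamma_e|^2.$$

In the following estimates the constants do not depend on $\delta$. We have $|q_e(y)|\le C\min(1,|P_{v_e}y|^2)$ everywhere, and $\|Dq_e(y)\|\le C|P_{v_e}y|$ inside $\mathcal D$. Define two subsets of $F_0$:
$$O=\{e:|P_{v_e}x_e^\star|>\delta/2\},\qquad U=\{e:|h_e|>\delta/2\}.$$
Edges of $O$ have $z_e\ge c\delta^2$. By (9) and (10), if $\sigma_0\le c\delta^3$, then
$$\sum_O|g_e|^2\le\delta^4\|g\|_0^2\qquad\text{for all }g.\tag{23}$$

For $e\in U$ we have $|\Gamma_e|^2\le C(\delta^4+\beta_e\mathbf 1_S+\mathbf 1_O)$ and $1\le4|h_e|^2/\delta^2$. So (7) and (23) give $\sum_U|\Gamma_e|^2\le C\delta^2\|h\|_0^2$.

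For $e\notin U$, the derivative bound gives
$$|\Gamma_e|^2\le C(\delta^2+\mathbf 1_O)|h_e|^2+C(1-\beta_e).$$
Since $S\setminus U\subset O$, the indicator of $S\setminus U$ is feasible in (7). Near-optimality of $\beta$ therefore implies
$$\sum_{S\setminus U}(1-\beta_e)\le1+\sum_{S\cap U}\beta_e\le1+4\delta^2\|h\|_0^2.$$

Altogether, $\|x^+-x^\star\|_0\le C\delta\|x-x^\star\|_0+C$. Choose $\delta$ with $C\delta\le1/2$, and then choose $\sigma_0$. The initial error is at most $C\sqrt N$, so $C\Lambda$ steps suffice. □

## C. Proof of Theorem 2

Regularity of nearby configurations follows from Lemma 1(b). Let $\tau=\operatorname{Tr}L_G^\dagger$. For each such configuration, $L(\mathbf 1)\succeq cL_G$ on a hyperplane of $X$. Eigenvalue interlacing gives
$$\operatorname{Tr}L(\mathbf 1)^\dagger\le C\tau.\tag{24}$$

### C.1. A Bound for a Common Noise Law

Suppose every $v_e$ has density $f(\theta_e)$ on the sphere, or on the circle in case (c). Put $\mathcal I=1+\int|\nabla\sqrt f|^2$, and assume $\mathcal I\le CN$.

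Let $q_j$ be an orthonormal basis of $X\cap(t^\circ)^\perp$ that diagonalizes $\|\cdot\|_G^2$, with eigenvalues $\mu_j$. Every eigenvalue of $L_G$ has multiplicity at least two. Interlacing therefore gives $\tau/2\le\sum_j\mu_j^{-1}\le\tau$. For independent uniform signs $\zeta_j$ and a small constant $\eta$, let
$$t^\zeta=t^\circ+\eta\sum_j\zeta_j(\mathcal I\mu_j)^{-1/2}q_j.$$
Call $\zeta$ *good* if $\max_e|t_e^\zeta-t_e^\circ|\le1/\Lambda$. The vectors $q_j/\sqrt{\mu_j}$ are orthonormal for $\langle\cdot,\cdot\rangle_G$. By (R3) and Hoeffding's inequality, $\zeta$ is good except with probability $e^{-\Lambda^2}$.

Flipping one sign of a good $\zeta$ turns the edges by angles whose squares sum to at most $C\eta^2/\mathcal I$. A rotation by an angle $\phi$ changes $\sqrt f$ by at most $\phi\sqrt{\mathcal I}$ in $L^2$. Squared Hellinger distance is subadditive over products. So, for small $\eta$, the two laws of the data are within total variation distance $1/2$. Any guess of $\zeta_j$ is therefore wrong with probability at least $1/8$.

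The vectors $t^\zeta$ have a common norm, at most $\sqrt2\|t^\circ\|$, and nonnegative inner products, because $\tau\le\|t^\circ\|^2$. Given an estimate, let $t^{\hat\zeta}$ be the candidate closest to it in the metric $\sqrt{\operatorname{err}}$ on lines. The triangle inequality gives
$$\operatorname{err}\ge\frac{\|t^{\hat\zeta}-t^\zeta\|^2}{8\|t^\circ\|^2}.$$
Summing over coordinates and averaging over $\zeta$, we obtain
$$\mathbb E\operatorname{err}\ge\frac{c\,\tau}{\mathcal I\,\|t^\circ\|^2}.\tag{25}$$
The right side is at least $N^{-C}$, and $\operatorname{err}\le2$. So (25) remains valid after discarding events of probability $O(e^{-\Lambda^2})$.

### C.2. Choice of the Noise Laws

For (a), take $\sqrt f\propto(\sigma-\theta)_+$. Then $\mathcal I\asymp\sigma^{-2}$, and (24) and (25) give the claim.

For (b) and (c), we use a small cutoff $a$ and the hidden variables $\vartheta_e=\max(\theta_e,a)$. Put $W=\mathbb E\vartheta_e^{-2}$, and note that $\Lambda\le K\le n\Lambda^{-8}$. Direct integration gives the following values, where $C'$ is a large constant.

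| Case | $\sqrt f$ proportional to | $a$ | $\mathcal I$ | $W$ |
|---|---|---|---|---|
| (b) | $\big(\log(\sigma_0/\max(\theta,a))\big)_+$ | $K^{-1/2}$ | $\asymp\log K$ | $\asymp\log^3K$ |
| (c) | $(\sigma_0-\theta)_+$ | $C'/K$ | $\asymp1$ | $\asymp1/a$ |

The $\vartheta_e$ are independent of one another and of $\zeta$. Given $(\zeta,\vartheta)$, the measurements are independent and symmetric, with $\sigma_e\le\sigma_0$ and $\sigma_e\asymp\vartheta_e$. Thus each pair $(\zeta,\vartheta)$ defines an instance of the noise model, and (25) bounds the average risk over these instances.

Fix a good $\zeta$. Then $w_e^\star\asymp\vartheta_e^{-2}$, so $w_e^\star\le Ca^{-2}\le N$. By matrix Chernoff, $L(w^\star)\succeq cWL(\mathbf 1)$ except with probability $e^{-\Lambda^2}$. On this event every leverage is at most
$$\frac{Cr}{a^2W}\le\Lambda^{-8},$$
so $w^\star$ is admissible. By (24), $B(w^\star)\le C\tau/(W\|t^\circ\|^2)$.

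Some such instance satisfies (25). Its risk is at least $c(W/\mathcal I)B(w^\star)$, which proves (b) and (c). □

## D. Proofs of the Propositions

### D.1. Proof of Proposition 1

Fix a nondegenerate triangle that is not equilateral. Place $\nu=n/3$ cameras at each corner, join all pairs at different corners, and take $N=n^2$.

Split $h$ into its three cluster means and the deviations from those means. Both quadratic forms in (R2) split accordingly. The means are controlled because a triangle is determined by its edge directions up to translation and scale. The deviations are controlled because each cluster sees two distinct directions. So (R2) holds with a fixed constant. Also $r=O(1/\nu)$ and $\operatorname{Tr}L_G^\dagger=O(1)$. By (24), $B(w^\star)=O(\sigma^2/n)$.

Let $A$ be the matrix of $\sum_e\ell_e^{-2}|P_{v_e}x_e|^2$. Then $\|A\|\le C\nu$. Matrix Bernstein gives $\|A-\mathbb EA\|=o(\nu)$ with probability tending to one. By (2), $(\mathbb EA)t$ is obtained by applying $\sigma^2\nu L_\triangle$ to the three corner positions. Here $L_\triangle$ is the Laplacian of the triangle with weights $\ell_e^{-2}$.

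The coordinates of the centered corners span all functions of mean zero on three points. If $t$ were an eigenvector of $\mathbb EA$, then $L_\triangle$ would be scalar on that space, forcing equal side lengths. Hence $At/\|t\|$ has distance at least $c\sigma^2\nu$ from the line through $t$. It follows that every unit eigenvector of $A$ has distance at least $c\sigma^2$ from $\pm t/\|t\|$. □

### D.2. Proof of Proposition 2

Condition (R1) is immediate. We first take $p=1$.

**A lattice satisfies (R2).** Consider the lattice of spacing $1/10$ in $\Omega$, with the edges of its standard triangulation. Let $h$ be a vector field on its nodes. If $d=2$, the component of $h_e$ normal to $\Omega$ is bounded by $|P_eh_e|$. So we may assume that $h$ takes values in $\mathbb R^d$.

Let $f$ be the piecewise linear interpolant of $h$. Put $q=\operatorname{div}f/d$ and $S=Df-qI$. A linear map that preserves all edge directions of a simplex is scalar. Hence $|S|^2\le C\sum|P_eh_e|^2$ on each simplex, with the sum over its edges.

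In the sense of distributions, $\sum_i\partial_iS_{ij}=(d-1)\partial_jq$. Nečas's inequality [17] states that
$$\min_\beta\|q-\beta\|_{L^2}\le C\sup\Big\{\int q\operatorname{div}g:\ g\in H_0^1(\Omega)^d,\ \|Dg\|_{L^2}\le1\Big\}.$$
Its constant is unchanged by dilating the cube. Thus $\min_\beta\|Df-\beta I\|_{L^2}\le C\|S\|_{L^2}$. This is (R2) for the lattice, with an absolute constant.

**The network satisfies (R2).** Assign to each node a cell that contains it. For each camera $i$, start at its nearest node and move three lattice steps along either of the first two axes, in a direction that stays in $\Omega$. This gives two nodes. Camera $i$ is joined to all cameras in their cells, and it sees the two cells at an angle bounded away from $0$ and $\pi$.

Choose a uniformly random representative from the cell of each node. Let $i'$ and $i''$ be the representatives of the two nodes of camera $i$. Let $E'$ be the set of lattice edges between representatives. For a given $h$, averaging shows that some choice satisfies
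$$\nu^2\sum_{E'}|P_eh_e|^2+\nu\sum_i\big(|P_{ii'}h_{ii'}|^2+|P_{ii''}h_{ii''}|^2\big)\le CQ,\qquad Q=\sum_E|P_eh_e|^2.$$
For small $\delta_0$, Lemma 1(b) applies to the representatives. So, after subtracting a multiple of $t$ from $h$, we have $\nu^2\sum_{E'}|h_e|^2\le CQ$.

The angle condition gives
$$|h_i-h_{i'}|\le C\big(|P_{ii'}h_{ii'}|+|P_{ii''}h_{ii''}|+|h_{i'}-h_{i''}|\big).$$
Representatives at bounded distance are joined by paths of bounded length in $E'$. Therefore $\nu\sum_i|h_i-h_{i'}|^2\le CQ$.

For an edge $(i,j)$, write
$$h_i-h_j=(h_i-h_{i'})+(h_{i'}-h_{j'})+(h_{j'}-h_j).$$
Degrees are $O(\nu)$, and each edge of $E'$ is used by $O(\nu^2)$ pairs. Summing gives $\|h\|_G^2\le CQ$.

**Resistances.** To send a unit flow from $i$ to $j$, first spread it evenly over the cell of $i'$. Then follow a unit lattice flow, spread evenly over the complete bipartite graphs between node cells. Finally collect it at $j$.

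Effective resistances in the lattice box are $O(\log(2+b))=O(\Lambda)$. So this flow has energy $O(1/\nu+\Lambda/\nu^2)=O(1/\nu)$, and every effective resistance $\mathcal R_{ij}$ in $G$ is $O(1/\nu)$. Hence $r\le C/\nu$ and
$$\operatorname{Tr}L_G^\dagger=\frac3n\sum_{i<j}\mathcal R_{ij}\le\frac{Cn}\nu.$$
The matching lower bounds follow because all degrees are $O(\nu)$.

**General $p$.** The leverages for $L_G$ and $L(\mathbf 1)$ are $O(1/\nu)$, and $p\nu\ge\Lambda^{10}$. By matrix Chernoff, with high probability sampling multiplies both forms by factors between $p/2$ and $2p$. This preserves (R2) and gives the stated estimates, including (R3). Restricting to vector fields in the plane proves the statement in $\mathbb R^2$. □
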